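# The Price of Safety in Model-Based Local Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learned dynamics models can replace many real trials, but it is unclear how many remain necessary when every executed policy must satisfy limits on its expected costs. We determine this number, up to logarithmic factors, for finding an $\varepsilon$-locally optimal policy. We consider regular stochastic policy classes, such as softmax or fixed-covariance Gaussian policies, on arbitrary state spaces. The learner starts from a safe policy and executes only policies from the class. It has $K$ candidate models, one of which is accurate on safe policies to within a small multiple of $\varepsilon$ in Hellinger distance. Computation is not counted. We show that $\tilde O(\varepsilon^{-2}\log K+\varepsilon^{-1}\max\{\sigma,\varepsilon\}^{-2})$ real episodes suffice, where $\sigma$ is the constraint slack available near every safe policy. With high probability the algorithm stays safe even if all models are wrong. Both terms are necessary in the worst case for small $\varepsilon,\sigma$ and $K\ge1/\varepsilon$. Safety during training therefore has only a lower-order cost when $\sigma$ is constant. In contrast, requiring the executed policies to improve monotonically raises the second term to $\varepsilon^{-3}$.

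## I. INTRODUCTION

A reinforcement learning (RL) agent improves by trying policies on the system it is meant to control. On a physical robot these trials are expensive, and they must respect safety constraints from the first episode on. We consider limits on expected cost returns and require every policy executed during training to satisfy them.

Model-based RL moves most trials into a learned simulator. Zanger, Daaboul and Zöllner [1] proved a bound on model-predicted policy updates in which model error is always multiplied by policy change. Their algorithm, CMBPO, uses ensemble disagreement to decide how much real data to collect and how far to trust the model, and they report large savings. These rules are heuristic, however, and the constraints hold only approximately. This leaves a basic question: how much real data does a model-based learner need if it must never execute an unsafe policy?

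We answer this question for local optimization with a finite model class $\mathcal M$ and a regular class of stochastic policies, from which all executed policies are taken. Some model must be accurate to a small multiple of $\varepsilon$ on safe policies. We assume no linear structure, coverage or calibrated uncertainty, and the safe initial policy may lie on the constraint boundary. The answer depends on the *retreat margin* $\sigma$, the slack that can be reached from any safe policy within a fixed trust region.

| Requirement, besides returning an $\varepsilon$-locally optimal policy | Real episodes |
|---|---|
| None | $\varepsilon^{-2}\log K$ |
| Every executed policy is safe | $\varepsilon^{-2}\log K+\varepsilon^{-1}\max\{\sigma,\varepsilon\}^{-2}$ |
| Executed policies are safe and their returns never decrease | $\varepsilon^{-2}\log K+\varepsilon^{-3}$ |

*TABLE I: Worst-case cost up to logarithmic factors, when the real system is one of $K\ge1/\varepsilon$ models and $\varepsilon,\sigma$ are below absolute constants. Computation is not counted.*

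The last two rows are our main results. The upper bounds rest on three measures: 1.) the policy being optimized may follow the constraint boundary, while data are collected by a nearby policy with large slack, 2.) optimization continues in simulation for many steps, provided a weighted majority of the models agrees, 3.) each new data-collecting policy is first tested on real data, which is cheap because its slack is large.

We evaluate the algorithm against lower bounds. These hold already for one-step problems with Gaussian policies.

## II. RELATED WORK

Achiam et al. [2] derive constrained trust-region updates from a bound that guarantees safety and monotone improvement, and Zanger et al. [1] carry this approach over to learned models. Neither work bounds the number of samples. Liu et al. [3] obtain zero constraint violation in tabular problems.

For smooth nonconvex problems, Usmanova et al. [4] reach an approximate Karush–Kuhn–Tucker (KKT) point through feasible iterates with $\tilde O(\varepsilon^{-7})$ samples. Usmanova and Levy [5] obtain $\tilde O(\varepsilon^{-6})$ for one constraint. Ni and Kamgarpour [6] prove an $\tilde O(\varepsilon^{-6})$ bound for safe policy gradients under an extended Mangasarian–Fromovitz condition, with a global guarantee under further assumptions on the policy class. These methods need a strictly feasible start but no model class. Our faster rate thus uses additional prior knowledge.

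Among model-based methods, As et al. [7], Wendl et al. [8] and Vignola et al. [9] prove safety and near-optimality in continuous spaces. Their safety relies on a calibrated model, and their rates depend on the information gain of a kernel. Without constraints, Luo et al. [10] and Dong et al. [11] study local convergence with nonlinear models. Dong et al. give polynomial bounds for deterministic dynamics. They also show that global optimization can need exponentially many samples for simple networks, which motivates our local criterion.

Several of our tools are borrowed. Abbeel et al. [12] let a model propose updates that real trials evaluate. Thomas et al. [13] certify proposed policies by importance sampling, and recent work [14], [15] studies the data needed to certify a simulator's proposal. Our weights modify the tempered posteriors of [16], [17], and the majority argument follows Littlestone and Warmuth [18]. The optimization step uses Ekeland's penalization [19]. To our knowledge, the second and third rows of Table I are new.

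## III. PRELIMINARIES

An episode is a sequence $\tau=(s_0,a_0,\dots,a_{H-1},s_H)$. An environment $M$ specifies the density of each $s_t$ given the past, relative to a fixed reference measure. We never use the Markov property, so $s_t$ may be a partial observation. The return $f_0(\tau)$ and the cost returns $f_1(\tau),\dots,f_q(\tau)$, $q\ge1$, are known functions with values in $[0,1]$, such as normalized discounted sums. Unknown rewards and costs can be included in the observations.

Let $J_i^M(\pi)$ be the expectation of $f_i$ under policy $\pi$ in $M$. Given limits $d_i\in[0,1]$, the *slack* of $\pi$ is
$$\zeta^M(\pi)=\min_{i\ge1}\big(d_i-J_i^M(\pi)\big).$$
We omit the superscript for the real environment $P$. A policy is *safe* if $\zeta(\pi)\ge0$.

Policies form a metric space $(\Pi,\rho)$ whose closed balls $B(\pi,r)$ are compact. Their action distributions are mutually absolutely continuous, with likelihood ratios
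$$L_{\pi/b}(\tau)=\prod_t\frac{\pi(a_t|s_t)}{b(a_t|s_t)}.$$
The class is *regular* if, in every environment $M$ and for every $b\in\Pi$,
$$\mathbb E^M_{b}\big[(L_{\pi'/b}-L_{\pi/b})^2\big]\le\rho(\pi,\pi')^2\qquad\text{for all }\pi,\pi'\in B(b,1).\tag{1}$$

**Lemma 1.** *For Gaussian policies with means $\mu_\pi$ and a common covariance $\Sigma$, let $D(\pi,\pi')=\sup_s\|\Sigma^{-1/2}(\mu_\pi(s)-\mu_{\pi'}(s))\|_2$. For softmax policies, let $D$ be the supremum distance between logits. In both cases (1) holds for any metric $\rho\ge3\sqrt H\,D$.*

*Proof.* See Appendix A.

A policy $\pi$ is *$\varepsilon$-locally optimal* if it is safe and no $\pi'\in B(\pi,1/4)$ satisfies
$$
\begin{aligned}
J_0(\pi')&>J_0(\pi)+\varepsilon\rho(\pi,\pi'),\\
J_i(\pi')+\varepsilon\rho(\pi,\pi')&\le\max\{J_i(\pi),\,d_i-\varepsilon\}\quad\text{for all }i\ge1.
\end{aligned}\tag{2}
$$
In particular, no policy in this ball with slack $2\varepsilon$ gains more than $\varepsilon/4$ in return. Small moves give first-order conditions (Corollary 4.4).

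The *retreat margin* of the real environment is
$$\sigma^*=\inf_{\pi\text{ safe}}\ \max_{b\in B(\pi,1/4)}\zeta(b)\ \ge0.$$

Let $p^M_b$ be the episode density of policy $b$ in $M$. We measure model error by the Hellinger distance
$$h_b(M,M')^2=\int\Big(\sqrt{p_b^M}-\sqrt{p_b^{M'}}\Big)^2.$$
Its square is at most the expected sum of one-step Kullback–Leibler (KL) divergences along an episode. The misspecification of a finite class $\mathcal M$ is
$$\epsilon_{\mathcal M}=\min_{M\in\mathcal M}\ \sup_{b\text{ safe}}h_b(M,P),$$
and $M^*$ denotes a minimizer.

A learner is given $\Pi$, $\mathcal M$ and a safe policy $\pi_{\rm init}$. In each real episode it executes a policy from $\Pi$, and at the end it may return one. A run is *monotone* if $J_0$ never decreases along the sequence formed by $\pi_{\rm init}$, the executed policies and the returned policy.

## IV. SAFE POLICY OPTIMIZATION WITH UNTRUSTED MODELS

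### A. Performance Boundaries from a Neighboring Policy

We first relate predictions about two policies to the model error under a third.

**Boundary 4.1.** *Let $\Pi$ be regular and $\pi,\pi'\in B(b,1)$. For all environments $M,M'$ and all $i\ge0$,*
$$\Big|\big(J_i^M(\pi')-J_i^M(\pi)\big)-\big(J_i^{M'}(\pi')-J_i^{M'}(\pi)\big)\Big|\le h_b(M,M')\,\rho(\pi,\pi'),\tag{3}$$
$$\big|J_i^M(\pi)-J_i^{M'}(\pi)\big|\le2h_b(M,M').\tag{4}$$

*Proof.* See Appendix A.

*a) Implications of Boundary 4.1:* Inequality (3) keeps the product structure found in [1]. Here the model error is an average over episodes of a separate *base policy* $b$. We can therefore optimize near the constraint boundary while measuring the error from a policy with large slack.

### B. Algorithm

The inputs are an accuracy $\varepsilon$, a failure probability $\delta$ and a guess $\sigma$ for the retreat margin. We set
$$u=\varepsilon/8,\qquad\eta=u/100,\qquad\bar\sigma=\max\{\sigma,u/2\},\qquad\ell=\lceil\bar\sigma^2/u^2\rceil,\qquad n=\lceil4/\eta^2\rceil,$$
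$$R=\lceil\ln(4/\delta)\rceil,\qquad T_0=\lceil100\ln(4R|\mathcal M|/\delta)\rceil,\qquad T=T_0+\lceil100u/\bar\sigma^2\rceil.$$

*a) Policy Optimization:* A *step* from $\pi$ in a model $M$ solves
$$
\begin{aligned}
\underset{\pi'\in B(\pi,1/2)}{\text{maximize}}\quad&J_0^M(\pi')-4u\,\rho(\pi,\pi')\\
\text{subject to}\quad&J_i^M(\pi')+4u\,\rho(\pi,\pi')\le\max\{J_i^M(\pi),\,d_i-4u\},\quad i\ge1.
\end{aligned}\tag{5}
$$
The step is *short* if it moves a distance of at most $1/4$, and *long* otherwise.

*b) Model Learning:* We keep weights $w$ on $\mathcal M$, initially uniform. An *update at $(b,b')$* collects a data set $\mathcal D$ of $n$ fresh episodes from each of the two policies. With $p_M(\mathcal D)$ its likelihood under $M$, the new weights are
$$w'(M)=\frac{w(M)}2+\frac12\cdot\frac{w(M)\sqrt{p_M(\mathcal D)}}{\sum_{M'}w(M')\sqrt{p_{M'}(\mathcal D)}}.\tag{6}$$
If the denominator vanishes, we keep $w$.

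*c) Ensemble Agreement:* Let $\mathcal N_b(M,r)=\{M'\in\mathcal M:h_b(M,M')\le r\}$. A model $M\in\mathcal M$ is a *consensus at $b$* if $w(\mathcal N_b(M,\eta))>1/2$. Finding one requires no real data.

*d) Real-Data Tests:* To estimate $J_i(\pi)$ *from $b$*, we execute $b$ and take a median of means of $L_{\pi/b}f_i$. Differences between two policies are estimated in the same way. Hats denote these estimates, which always use fresh episodes.

*e) Adaptive Planning Horizons:* The algorithm runs for at most $T$ rounds. Each starts from an incumbent pair $(\pi_0,b_0)$, initially $(\pi_{\rm init},\pi_{\rm init})$, and does the following for $k=0,\dots,\ell-1$.

1. Choose a consensus $M_k$ at $b_k$. If there is none, exit the loop.
2. Compute $\pi_{k+1}$ by a step from $\pi_k$ in $M_k$.
3. If the step is short, test $\pi_{k+1}$ as described below and exit the loop.
4. Retreat: let $b_{k+1}$ maximize $\zeta^{M_k}$ over $B(\pi_{k+1},1/4)$. Estimate its costs from $b_k$ to accuracy $\bar\sigma/4$. If $\hat\zeta(b_{k+1})<\bar\sigma/2$, exit the loop.

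The test in item 3 estimates the costs of $\pi_{k+1}$ from $b_k$ to accuracy $u/8$. If $k=0$, it also estimates $\Delta_i=J_i(\pi_1)-J_i(\pi_0)$ to accuracy $u\rho(\pi_0,\pi_1)/8$. The policy becomes a *candidate* if, for every $i\ge1$,
$$\hat J_i(\pi_{k+1})\le d_i-u/4\qquad\text{or}\qquad\big[k=0\ \text{ and }\ \hat\Delta_i\le-u\rho(\pi_0,\pi_1)\big].\tag{7}$$

If the loop finishes without an exit, we estimate the returns and costs of $\pi_0$ from $b_0$ and of $\pi_\ell$ from $b_{\ell-1}$, to accuracy $u/8$. The round *advances*, making $(\pi_\ell,b_\ell)$ the next incumbent pair, if
$$\hat\zeta(\pi_\ell)\ge u/4\qquad\text{and}\qquad\hat J_0(\pi_\ell)\ge\hat J_0(\pi_0)+\ell u/2.\tag{8}$$
In all other cases the incumbent pair is kept. Every round ends with an update at its own $(b_0,b_{k^*})$, where $k^*$ is the last value taken by $k$.

*f) Auditing:* We draw $R$ round numbers independently and uniformly in advance. If one of these rounds yields a candidate, let $b=b_{k^*}$ and $\hat M=M_{k^*}$. Starting from a separate uniform weight vector, we perform $T_0$ updates at $(b,b)$. If $w(\mathcal N_b(\hat M,3\eta))>1/2$ holds before more than half of them, we stop and return the candidate. If no audit succeeds, nothing is returned.

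### C. Guarantees

**Theorem 4.2.** *Let $\Pi$ be regular, $\mathcal M$ finite and $\pi_{\rm init}$ safe. Let $\varepsilon,\delta\in(0,1/2]$ and $\sigma\in[0,1]$. The algorithm uses*
$$O\!\left(\Big(\frac{\log(|\mathcal M|/\delta)}{\varepsilon^2}+\frac1{\varepsilon\max\{\sigma,\varepsilon\}^2}\Big)\log\frac{q\log(2|\mathcal M|)}{\varepsilon\delta}\right)\tag{9}$$
*real episodes, with a universal constant. With probability at least $1-\delta$:*

1. *Every executed or returned policy is safe, whatever the accuracy of $\mathcal M$.*
2. *If $\epsilon_{\mathcal M}\le10^{-6}\varepsilon$, any returned policy is $\varepsilon$-locally optimal.*
3. *If in addition $\sigma\le\sigma^*$, a policy is returned.*

**Corollary 4.3.** *In the setting of Theorem 4.2, variants of the algorithm achieve the following with probability at least $1-\delta$.*

1. *If $\epsilon_{\mathcal M}\le10^{-6}\varepsilon$, an $\varepsilon$-locally optimal policy is returned after a safe and monotone run, at the cost (9) with $\sigma=0$.*
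2. *If $P\in\mathcal M$ and unsafe policies may be executed, an $\varepsilon$-locally optimal policy is returned at the cost (9) without its second summand.*

**Corollary 4.4.** *Let $\Pi=\{\pi_\theta:\theta\in\mathbb R^p\}$ be regular for $\rho=G\|\theta-\theta'\|_2$, with all $J_i$ differentiable. Assume the extended Mangasarian–Fromovitz condition with constant $\nu\in(0,1]$: at each safe $\theta$, some unit vector $v$ has $\langle\nabla J_i,v\rangle\le-G\nu$ for all $i\ge1$ with $d_i-J_i\le\nu$. Then $\sigma^*\ge\nu/4$. Moreover, for $\varepsilon\le\nu/2$, every $\varepsilon$-locally optimal policy has multipliers $\lambda_i\ge0$ with*
$$\Big\|\nabla J_0-\sum_{i\ge1}\lambda_i\nabla J_i\Big\|_2\le\frac{4G\varepsilon}\nu,\qquad\sum_{i\ge1}\lambda_i(d_i-J_i)\le\frac{4\varepsilon}\nu.$$

*Proofs.* See Appendix A.

*a) Implications of Theorem 4.2:* For fixed $G$ and $\nu$ and a sufficiently accurate model class, an $O(\varepsilon)$-KKT point is reached safely with $\tilde O(\varepsilon^{-2}\log(2|\mathcal M|))$ episodes. This is the same dependence on $\varepsilon$ as for evaluating a single policy. Dimensions and the horizon enter only through $\rho$ and the model class.

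The choice $\sigma=0$ is always valid, and $\sigma^*$ need not be known. One can try $\sigma=1,1/2,1/4,\dots$ down to $\varepsilon$, and then $0$, splitting $\delta$ between the attempts. By part 2 the first returned policy is correct. This costs only further logarithmic factors compared with using $\sigma^*$.

## V. EVALUATION AGAINST LOWER BOUNDS

We assess the guarantees through three questions:

1. Is the dependence on the model class necessary?
2. Is the second term in (9) a true cost of safety?
3. Can a learner attain the same rate while improving monotonically?

**Theorem 5.1.** *There is a universal $c>0$ with the following property. Let $0<\varepsilon\le10^{-3}$, $0<\delta\le1/8$, $0\le\sigma\le1/64$ and $K\ge1/\varepsilon$. For each requirement below there is a problem with $H=q=1$, a regular Gaussian policy class and $|\mathcal M|\le K$, in which every $P\in\mathcal M$ has $\sigma^*\ge\sigma$ and makes $\pi_{\rm init}$ safe. Any learner that uses at most $N$ episodes, and meets the requirement with probability at least $1-\delta$ for every $P\in\mathcal M$, obeys the stated bound.*

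1. *Returning an $\varepsilon$-locally optimal policy requires $N\ge c\,\varepsilon^{-2}\log K$.*
2. *Doing so while executing only safe policies requires $N\ge c\,\varepsilon^{-1}\max\{\sigma,\varepsilon\}^{-2}\log(1/\delta)$.*
3. *Doing so in a monotone run requires $N\ge c\,\varepsilon^{-3}\log(1/\delta)$.*

*Proof.* See Appendix B.

*a) Comparative Evaluation:* Together with Section IV, these bounds establish Table I. The second term has a simple meaning. A path along which the return rises at rate $\varepsilon$ can have length of order $1/\varepsilon$, and each unit of it must be checked to accuracy $\max\{\sigma,\varepsilon\}$. The proof of part 2 uses local optimality in only one environment. Hence a learner given an exact simulator pays the same price if it must remain safe when that simulator is wrong.

*b) The Cost of Monotone Improvement:* The guarantees that motivate [1], [2] ask each update to be both safe and improving. For constant $\sigma$ and $\log K\ll1/\varepsilon$, part 3 shows that improvement is by far the more expensive demand. Our faster rate is possible because base policies may give up return in exchange for slack.

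## VI. CONCLUSION

Under the assumptions of Table I, we have determined up to logarithmic factors how many real episodes safe local policy optimization requires. Learning the model and staying safe contribute separate, additive costs. The second is of lower order under a standard constraint qualification with fixed constants.

The results are statistical. We solve the planning problems exactly, maintain weights over all of $\mathcal M$, and make no attempt to optimize constants. Hellinger accuracy is a natural assumption for noisy dynamics but a restrictive one for deterministic systems. The lower bounds concern learners that execute policies from $\Pi$. An efficient implementation with small neural ensembles remains open.

## REFERENCES

[1] M. A. Zanger, K. Daaboul, and J. M. Zöllner, "Safe continuous control with constrained model-based policy optimization," arXiv:2104.06922, 2021.

[2] J. Achiam, D. Held, A. Tamar, and P. Abbeel, "Constrained policy optimization," *ICML*, 2017.

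[3] T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, and C. Tian, "Learning policies with zero or bounded constraint violation for constrained MDPs," *NeurIPS*, 2021.

[4] I. Usmanova, Y. As, M. Kamgarpour, and A. Krause, "Log barriers for safe black-box optimization with application to safe reinforcement learning," *JMLR*, 2024.

[5] I. Usmanova and K. Y. Levy, "Safe primal-dual optimization with a single smooth constraint," arXiv:2505.09349, 2025.

[6] T. Ni and M. Kamgarpour, "A safe exploration approach to constrained Markov decision processes," *AISTATS*, 2025.

[7] Y. As et al., "ActSafe: Active exploration with safety constraints for reinforcement learning," *ICLR*, 2025.

[8] M. Wendl et al., "Safe exploration via policy priors," arXiv:2601.19612, 2026.

[9] L. Vignola et al., "Sampling-based safe reinforcement learning," arXiv:2605.19469, 2026.

[10] Y. Luo et al., "Algorithmic framework for model-based deep reinforcement learning with theoretical guarantees," *ICLR*, 2019.

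[11] K. Dong, J. Yang, and T. Ma, "Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature," *NeurIPS*, 2021.

[12] P. Abbeel, M. Quigley, and A. Y. Ng, "Using inaccurate models in reinforcement learning," *ICML*, 2006.

[13] P. S. Thomas, G. Theocharous, and M. Ghavamzadeh, "High confidence policy improvement," *ICML*, 2015.

[14] R. Tangri and J.-P. Calliess, "Probably safe sim-to-real transfer with lifetime validity," arXiv:2611.09344, 2026.

[15] H. Zhu et al., "Dual-Frontier: When can an agent trust its world model?" arXiv:2609.26293, 2026.

[16] A. Agarwal and T. Zhang, "Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity," *NeurIPS*, 2022.

[17] F. Chen, S. Mei, and Y. Bai, "Unified algorithms for RL with decision-estimation coefficients: PAC, reward-free, preference-based learning, and beyond," arXiv:2209.11745, 2022.

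[18] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, 1994.

[19] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, 1974.

[20] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *JMLR*, 2016.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

## APPENDIX A

### A. Proof of Lemma 1 and Boundary 4.1

*1) Proof of Lemma 1:* Both classes are exponential families, with densities $\exp(\langle\vartheta_\pi(s),\phi(a)\rangle-A(\vartheta_\pi(s)))$. For Gaussians we take $\vartheta=\Sigma^{-1/2}\mu$ with the Euclidean norm. For softmax policies we take the logits with the maximum norm. The second derivative of $A$ in direction $v$ is the variance of $\langle v,\phi(a)\rangle$, which is at most $\|v\|^2$. Hence
$$0\le A(\vartheta+v)-A(\vartheta)-\langle\nabla A(\vartheta),v\rangle\le\|v\|^2/2.\tag{10}$$

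Let $v=\vartheta_{\pi'}-\vartheta_\pi$ and $\vartheta_x=\vartheta_\pi+xv$ for $x\in[0,1]$. Write $\mathbb E_x$ for expectation under the corresponding policy and $L_x$ for its likelihood ratio to $b$. Then $\partial_xL_x=L_xS_x$, where
$$S_x=\sum_t\big\langle v(s_t),\,\phi(a_t)-\nabla A(\vartheta_x(s_t))\big\rangle.$$
Applying (10) at each time gives $\mathbb E_xe^{\lambda S_x}\le e^{\lambda^2V/2}$ for all real $\lambda$, with $V=\rho(\pi,\pi')^2/9$. Integrating the resulting tail bound yields $\mathbb E_xS_x^4\le16V^2$.

At every state, $z=\vartheta_x-\vartheta_b$ has norm at most $1/(3\sqrt H)$ by convexity. By (10), the conditional third moment under $b$ of each factor of $L_x$ is
$$\exp\big(A(\vartheta_b+3z)-3A(\vartheta_b+z)+2A(\vartheta_b)\big)\le e^{9\|z\|^2/2}\le e^{1/(2H)}.$$
Thus $\mathbb E_xL_x^2=\mathbb E_bL_x^3\le e^{1/2}$. Cauchy–Schwarz now gives
$$\mathbb E_b[L_x^2S_x^2]=\mathbb E_x[L_xS_x^2]\le4e^{1/4}V\le\rho(\pi,\pi')^2.$$
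Integration over $x$ and Minkowski's inequality prove (1). ∎

*2) Proof of Boundary 4.1:* Put $p=p_b^M$ and $p'=p_b^{M'}$. Factoring $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ gives, for any $g$,
$$\Big|\int g\,(p-p')\Big|\le h_b(M,M')\big(\|g\|_{L^2(p)}+\|g\|_{L^2(p')}\big).$$
Take $g=(L_{\pi'/b}-L_{\pi/b})(f_i-\tfrac12)$. In either environment its mean is the change in $J_i$ from $\pi$ to $\pi'$, and its norm is at most $\rho(\pi,\pi')/2$ by (1). This proves (3).

Taking $g=f_i-\tfrac12$ gives $|J_i^M(b)-J_i^{M'}(b)|\le h_b(M,M')$. Adding (3) for the pair $b,\pi$ proves (4). ∎

The first choice of $g$ also shows that each $J_i^M$ is locally $\tfrac12$-Lipschitz. All maxima used in the algorithm therefore exist by compactness. In (5), the policy $\pi$ itself is feasible.

### B. Proof of Theorem 4.2

*1) Preliminaries:* By construction, $\rho(b_k,\pi_k)\le1/4$ and $\rho(\pi_k,\pi_{k+1})\le1/2$. Hence $B(b_k,1)$ contains $\pi_k$ and $B(\pi_{k+1},1/4)$. This justifies all uses of (1), (3) and (4) below.

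By (1), $L_{\pi/b}f_i$ has second moment at most $2$. Likewise, $(L_{\pi_1/b}-L_{\pi_0/b})f_i/\rho(\pi_0,\pi_1)$ has second moment at most $1$. When $\pi_1=\pi_0$ we set $\hat\Delta_i=0$.

By Chebyshev's inequality, a mean of $\lceil8/a^2\rceil$ such samples has error above $a$ with probability at most $1/4$. By Hoeffding's inequality, the median of $\lceil8\Lambda\rceil$ such means has error above $a$ with probability at most $e^{-\Lambda}$. There are at most $(q+1)(\ell+2)T$ estimates, so we take
$$\Lambda=\ln\big(4(q+1)(\ell+2)T/\delta\big).$$
The event $\mathcal E$ that all estimates have their stated accuracy then has probability at least $1-\delta/4$.

Since $\ell/\bar\sigma^2\le5/u^2$, a round uses $O(\Lambda/\varepsilon^2)$ episodes. The audits use at most $2nRT_0$ in total. The sum is $O(T\Lambda/\varepsilon^2)$, which is (9).

*2) Safety:* Suppose $\mathcal E$ holds and the incumbent policies $\pi_0,b_0$ are safe. Only base policies are executed. A new base is used only after passing item 4, so its slack is at least $\bar\sigma/4$. By (8), a new incumbent has slack at least $u/8$. By (7), each cost of a candidate is either below its limit or no larger than that of $\pi_0$. Induction over rounds proves part 1.

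On $\mathcal E$, condition (8) also shows that an advance raises the incumbent's return by at least $\ell u/4$. Therefore
$$\#\{\text{advances}\}\le\frac4{\ell u}\le\frac{4u}{\bar\sigma^2}\le\frac T{25}.\tag{11}$$

*3) Model learning:* From now on assume $\epsilon_{\mathcal M}\le10^{-6}\varepsilon$, so that $\epsilon_{\mathcal M}\le\eta/700$. Call an update at $(b,b')$ *clean* if $M^*$ is a consensus at both $b$ and $b'$ just before it. Call it *admissible* if $h_b(M^*,P)$ and $h_{b'}(M^*,P)$ are at most $\eta/700$. Updates at safe policies are admissible.

**Lemma 2.** *Consider $T'\ge100\ln(|\mathcal M|/\delta')$ updates at adaptively chosen policies, starting from uniform weights. With probability at least $1-\delta'$, either some update is inadmissible or at most $2T'/25$ updates are not clean.*

*Proof.* Condition on the past before an admissible update. Let $Y=w(M^*)/w'(M^*)$, which lies in $(0,2]$ by (6). For data generated by $M^*$, almost surely
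$$Y=\frac{2X}{1+X},\qquad X=\sum_Mw(M)\sqrt{\frac{p_M(\mathcal D)}{p_{M^*}(\mathcal D)}}.$$
Independence of the episodes gives
$$\mathbb E^{M^*}X=\sum_Mw(M)\Big(1-\tfrac12h_b(M,M^*)^2\Big)^n\Big(1-\tfrac12h_{b'}(M,M^*)^2\Big)^n\le1.$$
If the update is not clean, at least half the weight is farther than $\eta$ from $M^*$ at one of the two policies. In that case $\mathbb E^{M^*}X\le(1+e^{-2})/2<0.6$. By Jensen's inequality, $\mathbb E^{M^*}Y$ is at most $1$ for a clean update and at most $3/4$ otherwise.

Squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance. The laws of $\mathcal D$ under $P$ and $M^*$ thus differ by at most $\sqrt{2n}\,\eta/700<0.005$ in total variation. Consequently $\mathbb E^PY\le\kappa$, where $\kappa=1.01$ for a clean update and $\kappa=0.76$ otherwise.

The product of the ratios $Y/\kappa$, stopped before the first inadmissible update, has expectation at most $1$. It is therefore at most $1/\delta'$ with probability at least $1-\delta'$. The product of the $Y$ telescopes and is at least $1/|\mathcal M|$. If all updates are admissible and $U$ of them are not clean, we obtain
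$$U\ln(1.01/0.76)\le\ln(|\mathcal M|/\delta')+T'\ln1.01\le T'/50.$$
Since $\ln(1.01/0.76)>1/4$, the claim follows. ∎

*4) Short steps:* A short step in an accurate model leaves no real improving move.

**Lemma 3.** *Let $\rho(b,\pi)\le1/4$ and $h_b(M,P)\le u$. Suppose a step from $\pi$ in $M$ is short and ends at a safe policy $\pi^+$. Then $\pi^+$ is $\varepsilon$-locally optimal.*

*Proof.* Suppose $\pi'\in B(\pi^+,1/4)$ satisfies (2) relative to $\pi^+$. Put $r=\rho(\pi^+,\pi')$ and $r_0=\rho(\pi,\pi^+)$, so that $\rho(\pi,\pi')\le r_0+r\le1/2$. By (3) and $\varepsilon=8u$,
$$J_0^M(\pi')>J_0^M(\pi^+)+4ur.$$
Hence $\pi'$ has a larger objective in (5) than $\pi^+$. We show that it is also feasible, which is a contradiction.

Fix $i\ge1$. If $J_i(\pi')+8ur\le J_i(\pi^+)$, then (3) gives
$$J_i^M(\pi')+4u(r_0+r)\le J_i^M(\pi^+)+4ur_0,$$
and constraint $i$ is inherited from $\pi^+$. Otherwise $J_i(\pi')+8ur\le d_i-8u$. Then (4) and $4ur_0\le u$ give
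$$J_i^M(\pi')+4u(r_0+r)\le d_i-8u+2u+u\le d_i-4u.\qquad∎$$

*5) Progress within a round:* The next lemma needs accurate models only at the two ends of a round. In between, it uses only the fact that any two majorities intersect.

**Lemma 4.** *On $\mathcal E$, a round whose update is clean either advances or yields a candidate with $h_{b_{k^*}}(M_{k^*},M^*)\le2\eta$.*

*Proof.* The weights are fixed during the round, and $M^*$ is a consensus at $b_0$ and $b_{k^*}$. In particular, the loop does not exit in item 1. Two sets of weight above $1/2$ intersect, so
$$h_{b_k}(M_k,M^*)\le2\eta,\qquad h_{b_k}(M_k,P)\le3\eta\qquad\text{for }k\in\{0,k^*\}.\tag{12}$$
By (4), these two models predict returns and costs on their respective balls $B(b_k,1)$ to within $6\eta=0.06u$.

For $1\le k\le k^*$, some model belongs to both $\mathcal N_{b_{k-1}}(M_{k-1},\eta)$ and $\mathcal N_{b_k}(M_k,\eta)$. Applying (4) twice through that model gives
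$$\big|J_i^{M_{k-1}}(\pi_k)-J_i^{M_k}(\pi_k)\big|\le4\eta=0.04u\qquad\text{for all }i\ge0.\tag{13}$$

With $r_k=\rho(\pi_k,\pi_{k+1})$, problem (5) ensures
$$
\begin{aligned}
J_0^{M_k}(\pi_{k+1})&\ge J_0^{M_k}(\pi_k)+4ur_k,\\
\zeta^{M_k}(\pi_{k+1})&\ge\min\{\zeta^{M_k}(\pi_k),4u\}+4ur_k.
\end{aligned}\tag{14}
$$
Since $\pi_0$ is safe, $\zeta^{M_0}(\pi_0)\ge-0.06u$. A long step has $4ur_k>u$, and all steps before $k^*$ are long. Induction with (13) and (14) shows that $\zeta^{M_k}(\pi_{k+1})\ge0.94u$ after every long step, and that $\zeta^{M_k}(\pi_k)\ge0.9u$ for $1\le k\le k^*$. There are three cases for the last step.

*It is short and $k^*\ge1$.* By (14) and (12), $\zeta(\pi_{k^*+1})\ge0.84u$. The first alternative in (7) holds for every $i$.

*It is short and $k^*=0$.* For each $i\ge1$, problem (5) gives either $J_i^{M_0}(\pi_1)\le d_i-4u$ or $J_i^{M_0}(\pi_1)-J_i^{M_0}(\pi_0)\le-4ur_0$. In the former case the first alternative in (7) holds. In the latter, (3) gives $\Delta_i\le-(4u-3\eta)r_0$, so the second holds.

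*It is long.* Then $\zeta(\pi_{k^*+1})\ge0.88u$, so this policy is safe and has slack above $u/2$. Here, and only here, we use the hypothesis $\sigma\le\sigma^*$ of part 3, under which this lemma is stated and applied. It follows that $B(\pi_{k^*+1},1/4)$ contains a policy with real slack at least $\bar\sigma$. The model's maximizer therefore satisfies
$$\zeta(b_{k^*+1})\ge\bar\sigma-12\eta\ge0.76\,\bar\sigma$$
and passes item 4. Thus the loop finishes and $k^*=\ell-1$. Summing (14), and using (13) at each change of model and (12) at both ends, gives
$$J_0(\pi_\ell)-J_0(\pi_0)\ge\ell u-4\eta(\ell-1)-12\eta\ge0.88\,\ell u.$$
Both conditions in (8) hold, and the round advances. ∎

*6) Conclusion of the proof:* For the analysis, let all $T$ rounds run even after an audit succeeds. The rounds are then independent of the audited round numbers. Apply Lemma 2 with $\delta'=\delta/(4R)$ to the main weights and to each audit. These applications fail with total probability at most $\delta/2$. Suppose none fails and $\mathcal E$ holds, so that all updates are admissible.

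If an audit succeeds, then before some update both $\mathcal N_b(\hat M,3\eta)$ and $\mathcal N_b(M^*,\eta)$ have weight above $1/2$. Hence $h_b(\hat M,M^*)\le4\eta$ and $h_b(\hat M,P)\le5\eta\le u$. Lemma 3 proves part 2.

Now assume $\sigma\le\sigma^*$. By Lemma 2, Lemma 4 and (11), at least $22T/25$ rounds yield a candidate with $h_b(\hat M,M^*)\le2\eta$. Such a candidate passes its audit, because $\mathcal N_b(M^*,\eta)\subseteq\mathcal N_b(\hat M,3\eta)$. The probability that all $R$ draws miss these rounds is at most $(3/25)^R\le\delta/4$. This proves part 3, with total failure probability at most $\delta$. ∎

### C. Proof of the Corollaries

*1) Proof of Corollary 4.3:* In both variants, replace item 4 by $b_{k+1}=\pi_{k+1}$ with no test. Lemma 4 then holds without any hypothesis on $\sigma^*$.

For part 1 take $\sigma=0$, so that $\ell=1$. Only incumbents are executed. By (8) they are safe and their returns increase. The returned candidate is one step from the current incumbent, in a model with $h_{b_0}(M_0,P)\le u$. By (3) and (14), its return is at least that of the incumbent. The rest of the proof is unchanged.

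For part 2 take $\ell=\lceil5/u\rceil$ and $T=T_0$. With $M^*=P$, every update is admissible. An advance would raise the return by more than $1$, so none occurs on $\mathcal E$. Each round costs $O(\Lambda/\varepsilon^2)$ episodes, and the proof concludes as before. ∎

*2) Proof of Corollary 4.4:* Rescale so that $G=1$. Fix a safe $\pi$ and $0<\nu'<\nu$. Let $b$ maximize $\zeta(b)-\nu'\rho(\pi,b)$ over $B(\pi,1/4)$. Then $\zeta(b)\ge\nu'\rho(\pi,b)$, so $b$ is safe. If $b$ is on the boundary of the ball, $\zeta(b)\ge\nu'/4$. If $b$ is interior, then $\zeta(b)>\nu$, since otherwise the assumed direction would increase $\zeta$ at rate at least $\nu>\nu'$. Hence $\sigma^*\ge\nu/4$.

At an $\varepsilon$-locally optimal policy, let $I=\{i\ge1:d_i-J_i\le\varepsilon\}$. Let
$$z=\alpha_0\nabla J_0-\sum_{i\in I}\alpha_i\nabla J_i$$
be the shortest convex combination of $\nabla J_0$ and the $-\nabla J_i$, $i\in I$. If $\|z\|>\varepsilon$, each of these vectors has inner product above $\varepsilon$ with $z/\|z\|$. A small move in that direction would satisfy (2). Thus $\|z\|\le\varepsilon$.

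Taking the inner product of $z$ with the assumed direction $v$, and using $\|\nabla J_0\|\le1$, gives $\varepsilon\ge-\alpha_0+(1-\alpha_0)\nu$. Therefore $\alpha_0\ge\nu/4$. Set $\lambda_i=\alpha_i/\alpha_0$ for $i\in I$ and $\lambda_i=0$ otherwise. ∎

## APPENDIX B

### A. Proof of Theorem 5.1

All environments have $H=1$ and cost limit $d_1=1/2$. Actions are Gaussian with variance $1$, and $\rho$ is three times the maximum distance between means. These classes are regular by Lemma 1. The final observation consists of a reward bit and a cost bit, drawn independently given the state and action. We write $\Phi$ for the distribution function of a standard normal variable $Z$. For Bernoulli means $x,y\in[1/4,3/4]$ we use
$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le6(x-y)^2.$$

*1) Reward and Cost Functions for Parts 2 and 3:* Let
$$L=\lfloor1/(320\varepsilon)\rfloor-1,\qquad g=5\varepsilon,\qquad\beta=16\max\{\sigma,\varepsilon\}\le1/4.$$
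Then $L-1\ge1/(1280\varepsilon)$. There is one initial state. Policies have mean $\theta\in[0,L]$, and $\pi_{\rm init}$ has mean $0$. Let $\bar a$ be the action clipped to $[-1,L+1]$. For $j=1,\dots,L-1$ we define the following environments.

| Environment | Mean reward | Mean cost |
|---|---|---|
| $P_\infty$ | $\frac12+g\bar a$ | $\frac12-\beta$ |
| $P_j$ for part 2 | $\frac12+g\bar a$ | $\frac12-\beta+2\beta\,\mathbf 1\{a>j\}$ |
| $P_j$ for part 3 | $\frac12+g\bar a-16g(\bar a-j)_+$ | $\frac12-\beta$ |

All means lie in $[1/4,3/4]$. In each part, $\mathcal M=\{P_\infty,P_1,\dots,P_{L-1}\}$ has at most $K$ members.

When the mean cost is constant, every policy has slack $\beta\ge\sigma$. In $P_j$ for part 2, the slack is $\beta(1-2\Phi(\theta-j))$, so $\theta$ is safe exactly when $\theta\le j$. Moving from a safe $\theta$ to $\max\{\theta-1/12,0\}$ gives slack at least $\beta(2\Phi(1/12)-1)\ge\beta/16\ge\sigma$. Hence $\sigma^*\ge\sigma$ in every environment.

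In $P_\infty$ the return has derivative $g\Pr(-1\le a\le L+1)\ge0.68g>3\varepsilon$, and the slack is at least $16\varepsilon$. From any $\theta<L$, a small move to the right therefore satisfies (2). A successful learner must return $\theta=L$.

*2) Change of Measure:* We use the standard method described in [20]. Say that the learner *selects* a policy when it executes or returns it. For each $j$, stop the transcript just after the first selection of some $\theta>j$, before that policy produces data. If there is no such selection, keep the whole transcript. Let $D_j$ be the KL divergence between the laws of this transcript under $P_\infty$ and $P_j$.

By the chain rule, $D_j$ is the expected sum, under $P_\infty$, of the divergences of the episodes in the transcript. Each of them has $\theta\le j$. Its divergence is at most
$$24\beta^2\Pr(Z>j-\theta)\ \text{ in part 2},\qquad1536g^2\,\mathbb E\big[(Z-(j-\theta))_+^2\big]\ \text{ in part 3}.$$
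Both $\sum_{k\ge0}\Pr(Z>k)$ and $\sum_{k\ge0}\mathbb E[(Z-k)_+^2]$ are less than $1$. Summing first over $j\ge\theta$ and then over episodes gives
$$\sum_jD_j\le N\Gamma,$$
where $\Gamma=24\beta^2$ in part 2 and $\Gamma=1536g^2$ in part 3.

Suppose there are events $E_j$, determined by the stopped transcripts, with
$$P_j(E_j)\le\delta,\qquad\sum_jP_\infty(E_j)\ge\tfrac7{16}(L-1).\tag{15}$$
Data processing gives $D_j\ge P_\infty(E_j)\ln(1/\delta)-\ln2$. Since $\delta\le1/8$, we conclude that
$$N\ge\frac{(L-1)\ln(1/\delta)}{10\,\Gamma}.$$
This is the claimed bound in both parts. It remains to find the events.

*3) Proof of Part 2:* Let $E_j$ be the event that some $\theta>j$ is selected. Such a policy is unsafe in $P_j$, so $P_j(E_j)\le\delta$. In $P_\infty$ the learner returns $L$ with probability at least $7/8$. Thus (15) holds.

*4) Proof of Part 3:* Regard $\pi_{\rm init}$ as the first selection. Let $E_j$ be the event that some $\theta>j$ is selected and that the first such policy has a lower return in $P_j$ than the preceding selection. Monotonicity gives $P_j(E_j)\le\delta$.

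In a successful run in $P_\infty$, the selected means rise from $0$ to $L$ without ever decreasing. Each $j$ therefore lies in exactly one interval $[\theta',\theta)$ between consecutive selections. Suppose such an interval contains the indices $j_1<\dots<j_r$. Then $\theta'\ge j_i-i$ and $\theta>j_i+r-i$. For $i\le\lceil r/2\rceil$, its midpoint is thus at least $j_i-1/2$.

Fix such an index $j=j_i$. The derivative of the return in $P_j$ at mean $x$ is at most
$$g-16g\Pr(j\le x+Z\le L+1).$$
This is at most $g$ on the lower half of the interval. On the upper half, the probability is at least $\Phi(1)-\Phi(1/2)>1/8$, so the derivative is below $-g$. The return in $P_j$ therefore falls from $\theta'$ to $\theta$, and $E_j$ occurs.

At least half of the events $E_j$ thus occur in every successful run in $P_\infty$, which proves (15).

*5) Proof of Part 1:* We use Assouad's method [21]. Let the initial state be uniform on $S=\lfloor\log_2K\rfloor$ values, and let policies have means $\theta\in[-1/24,1/24]^S$. All costs are zero. For $v\in\{\pm1\}^S$, environment $P_v$ has mean reward $\frac12+\alpha v_s\operatorname{sign}(a)$, where $\alpha=64\varepsilon$. Its return is
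$$J_0(\theta)=\frac12+\frac\alpha S\sum_sv_s\big(2\Phi(\theta_s)-1\big).$$

The policy class has diameter $1/4$. An $\varepsilon$-locally optimal $\theta$ is therefore within $\varepsilon/4$ of the return of $v/24$. Each state with $v_s\theta_s\le0$ loses at least $\alpha(2\Phi(1/24)-1)/S\ge2\varepsilon/S$, so there are at most $S/8$ such states. Allowing for failure, the signs of the returned policy estimate $v$ with an expected error fraction of at most $1/4$.

Flipping one coordinate of $v$ changes the law of the whole transcript by at most $24\alpha^2N/S$ in KL divergence. For uniform $v$, Pinsker's inequality shows that each coordinate is estimated wrongly with probability at least $\frac12\big(1-\sqrt{12\alpha^2N/S}\big)$. Hence $N\ge S/(48\alpha^2)$. ∎
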